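\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\HH}{\mathcal{H}}
\renewcommand{\d}{\,\mathrm{d}}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\tr}{tr}

\title{Fast rates for Monte Carlo with kernel-based Gibbs measures:\\ Sharp concentration and a central limit theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
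Probabilistic herding draws $n$ quadrature nodes from a Gibbs measure that penalizes the maximum mean discrepancy (MMD) to a target. Rouault, Bardenet and Ma\"ida proved that the MMD then has sub-Gaussian tails beyond the Monte Carlo scale $n^{-1/2}$. We prove a concentration inequality that starts at a smaller scale, given by a log-determinant of the kernel operator. Under their assumptions, the two constants in their bound can be replaced by a vanishing sequence. Once the confining potential is corrected for the temperature, we obtain matching upper and lower bounds. For Sobolev kernels of order $s$ on a cube, we find the order of the MMD at every inverse temperature $\beta\ge n$. It reaches the minimax rate $n^{-s/d}$ exactly when $\beta\gtrsim n^{1+2s/d}$. For smooth kernels on convex bodies, we prove a central limit theorem at rate $\beta^{-1/2}$, as these authors conjectured. It holds for every integrand in the RKHS, and $\beta\gg n$ may grow like any power of $n$. The cost of sampling from the Gibbs measure is not addressed.
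\end{abstract}

\emph{MSC codes:} 65C05, 60E15, 60F05, 65D32, 82B31.

\section{Introduction}

Estimating an integral $\int f\d\pi$ by an average over $n$ independent or Markovian nodes leaves an error of order $n^{-1/2}$. When $f$ is expensive to evaluate, it pays to place the nodes more carefully. If $f$ lies in the reproducing kernel Hilbert space (RKHS) $\HH$ of a kernel $K$, the quality of the rule $\mu_n=\frac1n\sum_i\delta_{x_i}$ is measured by
\[
\MMD(\mu_n,\pi)=\sup_{\|f\|_{\HH}\le1}\Big|\int f\d(\mu_n-\pi)\Big| .
\]
Kernel herding minimizes this quantity greedily. It works well in practice, but the classical arguments for a fast rate do not apply when $\HH$ is infinite-dimensional \citep{BLO}.

\citet{RBM} proposed to replace minimization by sampling from the Gibbs measure
\begin{equation}\label{e:gibbs}
\mathrm d\PP^V_{n,\beta}\propto\exp\Big(-\frac{\beta}{2n^2}\sum_{i\ne j}K(x_i,x_j)-\frac\beta n\sum_{i}V(x_i)\Big)\d x_1\cdots\mathrm dx_n ,
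\end{equation}
where $V$ is a confining potential and $\beta\gg n$ is an inverse temperature. Their main theorem improves the coverage of confidence intervals, but the width stays of order $n^{-1/2}$, and the eigenvalues of the kernel play no role in it. On numerical and physical grounds, they conjectured a central limit theorem (CLT) at rate $\beta^{-1/2}$.

In this paper we show that these Gibbs measures do improve the rate. Our main result, Theorem~\ref{t:main}, is a concentration inequality with explicit constants that holds for every kernel they consider. It implies that the MMD is $o(n^{-1/2})$ under their own assumptions, at their recommended temperature $\beta\propto n^2$. We then identify the true size of the error in three settings: polynomially decaying spectra up to $\beta\propto n^2$, Sobolev kernels at all $\beta\ge n$, and smooth kernels at polynomial $\beta$. In the last setting we also prove the conjectured CLT.

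Two limitations should be kept in mind. Our results concern exact samples, drawn with the exact kernel embedding of $\pi$. Moreover, for a general potential $V$, the fast concentration takes place around a temperature-dependent measure. To make that measure equal to $\pi$, we add an explicit correction to the potential.

Section~\ref{s:related} reviews earlier work and Section~\ref{s:results} states the results. Section~\ref{s:discussion} lists open questions, and Section~\ref{s:proofs} contains the proofs.

\section{Related work}\label{s:related}

\paragraph{Concentration for Gibbs measures}
The result we improve adapts the method of \citet{CHM} from Coulomb gases to bounded kernels. Its assumptions and the equilibrium measure $\mu_V$ are recalled in Section~\ref{s:energies}.

\begin{theorem}[{\citealp[Theorem 3.5]{RBM}}]\label{t:rbm}
Under Assumptions~\ref{a:K} and~\ref{a:V}, there are explicit constants $c_1,c_2$ such that, for $n\ge2$, $\beta\ge2c_Vn$ and $r>0$,
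\[
\PP^V_{n,\beta}\big(\MMD(\mu_n,\mu_V)>r\big)\le\exp\Big(-\frac{\beta r^2}4+c_1n+c_2\frac\beta n\Big).
\]
\end{theorem}

\citet{RBM2} later obtained large deviations, at fixed $r$, with an estimated kernel embedding. For general interactions, concentration around the \emph{thermal} equilibrium measure is studied by \citet{PG} and \citet{PPT}. We borrow the idea of expanding around that measure from these works and from \citet{Ser}, who studies the fluctuations of Coulomb gases.

When $\beta/n$ is fixed, the partition function converges to a power of a Fredholm determinant. This is classical for regular kernels \citep{BB}, and was recently extended to singular ones \citep{DJ,DGR,WZ}. In that regime the integration error is still of order $n^{-1/2}$. Our main technical step is a two-sided, non-asymptotic comparison with the determinant that remains valid when $\beta/n$ is of order $n$.

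\paragraph{Thinning and vector balancing}
Kernel thinning \citep{DM} extracts $n$ equally weighted nodes from a larger sample. \citet{CGSDM} bound its MMD in terms of the kernel spectrum. They also give a variant with sub-Gaussian constant $O(1/n)$, which is optimal over arbitrary inputs. For the underlying problem of choosing signs, \citet{GSZ} obtain the optimal constant with an Ising model, whose weights differ from \eqref{e:gibbs}. At $\beta\propto n^2$, our MMD bound is of the same type as those for thinning. At lower temperatures and for regular targets, we go below the scale $1/n$ at which these guarantees stop.

\paragraph{Optimal kernel quadrature}
Spectral rates are known for random nodes with optimized weights \citep{Bach17,BBC}. Equal-weight rules with optimal Sobolev error are known to exist, for instance on spheres \citep{BSSW}; see \citet{CFFM} for power kernels. Among repulsive processes, the spherical ensemble is nearly optimal at low smoothness \citep{Ber}, and the determinantal rules of \citet{BH} satisfy a CLT at rate $n^{-1/2-1/(2d)}$. Our contribution is not the existence of good nodes. We determine the error of a typical Gibbs sample, and obtain a CLT whose rate can be any power of $n$, in any dimension.

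\section{Main results}\label{s:results}

We first rewrite \eqref{e:gibbs} in a centered form. We then state the concentration inequality, and finally apply it to a prescribed target.

\subsection{Energies and the thermal equilibrium measure}\label{s:energies}

The following two assumptions are those of Theorem~\ref{t:rbm}. The first one is in force throughout the paper.

\begin{assumption}\label{a:K}
The kernel $K$ on $\R^d$ is symmetric, continuous, non-negative and integrally strictly positive definite, and $K(x,x)\le\kappa$ for all $x$.
\end{assumption}

Write $\|\cdot\|$ for the norm of $\HH$ and $U^\mu=\int K(x,\cdot)\d\mu(x)$, so that $\MMD(\mu,\nu)=\|U^\mu-U^\nu\|$. The energy of a probability measure is $I^V(\mu)=\frac12\|U^\mu\|^2+\int V\d\mu$.

\begin{assumption}\label{a:V}
The potential $V:\R^d\to\R$ is lower semi-continuous, tends to $+\infty$ at infinity, and satisfies $\int e^{-c_VV}\d x<\infty$ for some $c_V>0$. The minimizer $\mu_V$ of $I^V$ has finite entropy.
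\end{assumption}

By \citet[Proposition 3.3 and Lemma 6.4]{RBM}, $I^V$ is weakly lower semi-continuous with compact level sets. Its minimizer is unique and satisfies $\int|V|\d\mu_V<\infty$, and
\begin{equation}\label{e:coercive}
\MMD^2(\mu,\mu_V)\le2\big(I^V(\mu)-I^V(\mu_V)\big).
\end{equation}

\begin{definition}[Spectral quantities]
For a probability measure $\rho$, let $T_\rho$ be the covariance operator on $\HH$, defined by $\langle f,T_\rho f\rangle=\mathrm{Var}_\rho(f)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its nonzero eigenvalues. For $u>0$, set
\[
D_\rho(u)=\log\det(I+uT_\rho)=\sum_j\log(1+u\sigma_j),\qquad N_\rho(u)=\sum_j\frac{u\sigma_j}{1+u\sigma_j}.
\]
\end{definition}

Since $\tr T_\rho\le\kappa$, we have $N_\rho(u)\le D_\rho(u)\le\kappa u$, and $D_\rho(u)=o(u)$ as $u\to\infty$. If $\sigma_j\asymp j^{-\alpha}$ with $\alpha>1$, both quantities are of order $u^{1/\alpha}$.

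\begin{definition}[Centered Gibbs measure]
For a probability measure $\rho$ and $\beta>0$, let
\[
\mathrm d\QQ^\rho_{n,\beta}=\frac1{Z^\rho_{n,\beta}}\exp\Big(-\frac\beta2\MMD^2(\mu_n,\rho)\Big)\d\rho^{\otimes n},
\]
where $Z^\rho_{n,\beta}$ is the normalizing constant.
\end{definition}

Every measure covered by Theorem~\ref{t:rbm} has this form.

\begin{proposition}\label{p:thermal}
Under Assumption~\ref{a:V}, let $\beta_n\ge2c_Vn$. There is a probability measure $\rho_n$, the thermal equilibrium measure, such that $\PP^V_{n,\beta_n}=\QQ^{\rho_n}_{n,\beta_n}$. If $\beta_n/n\to\infty$, then $\rho_n\to\mu_V$ weakly and $\MMD^2(\rho_n,\mu_V)=o(n/\beta_n+1/n)$.
\end{proposition}

\subsection{Concentration for the Gibbs measure}

\begin{theorem}[Concentration inequality]\label{t:main}
Let $\rho$ be any probability measure on $\R^d$, let $n\ge1$ and $\beta>0$, and set $\bar\beta=\min\{\beta,n^2/(8\kappa)\}$. Then, for all $r\ge0$,
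\begin{equation}\label{e:main}
\QQ^\rho_{n,\beta}\big(\MMD(\mu_n,\rho)\ge r\big)\le\exp\Big(-\frac\beta2(r^2-r_n^2)\Big),\qquad r_n^2=\frac{6\,D_\rho(\bar\beta/n)}{\bar\beta}.
\end{equation}
\end{theorem}

The measure $\rho$ need not have a density or a compact support, and the constants do not depend on $d$. For $\beta\ge n^2/(8\kappa)$, the radius is
\[
r_n=\frac1n\sqrt{48\,\kappa\,\log\det\Big(I+\frac{n}{8\kappa}T_\rho\Big)} .
\]
This is $o(n^{-1/2})$ for every $\rho$, and $O(n^{-1+1/(2\alpha)})$ when $\sigma_j=O(j^{-\alpha})$ with $\alpha>1$. Together with Proposition~\ref{p:thermal}, it strengthens Theorem~\ref{t:rbm} with no new assumption on $K$ or $V$.

\begin{corollary}\label{c:rbm}
Under Assumption~\ref{a:V}, let $\beta_n\ge2c_Vn$ and $\beta_n/n\to\infty$. There is a sequence $\varepsilon_n\to0$ such that, for all $r>0$,
\[
\PP^V_{n,\beta_n}\big(\MMD(\mu_n,\mu_V)>r\big)\le\exp\Big(-\frac{\beta_nr^2}4+\varepsilon_nn+\varepsilon_n\frac{\beta_n}n\Big).
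\]
In particular, $\sqrt n\MMD(\mu_n,\mu_V)\to0$ in probability if $n^2=O(\beta_n)$.
\end{corollary}

The next theorem shows that the log-determinant is the exact first-order free energy.

\begin{theorem}[Sharpness]\label{t:sharp}
Let $\pi$ have compact, infinite support, and let $\beta_n/n\to\infty$ with $\beta_n=O(n^2)$. Write $D_n=D_\pi(\beta_n/n)$ and $N_n=N_\pi(\beta_n/n)$. Then $-\log Z^\pi_{n,\beta_n}\sim D_n/2$. Moreover, for every $\varepsilon\in(0,1]$ and all large $n$,
\[
\QQ^\pi_{n,\beta_n}\big(|\beta_n\MMD^2(\mu_n,\pi)-N_n|>\varepsilon D_n\big)\le e^{-\varepsilon^2D_n/9}.
\]
In particular, if $\sigma_j\asymp j^{-\alpha}$, then $\beta_n\MMD^2(\mu_n,\pi)/N_n\to1$ in probability.
\end{theorem}

\subsection{Application to probabilistic herding}

Let the target $\pi$ have a density $\pi'$ and be supported in a ball $B(0,R_0)$. \citet{RBM} use the potential $V^\pi(x)=-U^\pi(x)+(|x|^2-R_0^2)_+$. Its equilibrium measure is $\pi$, but its thermal equilibrium measure is not, which leaves a deterministic bias. Expanding the squared MMD shows that $\QQ^\pi_{n,\beta}$ is the measure \eqref{e:gibbs} with the corrected potential
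\begin{equation}\label{e:corrected}
V(x)=-U^\pi(x)-\frac n\beta\log\pi'(x)+\frac{K(x,x)}{2n}\in(-\infty,+\infty].
\end{equation}
The correction only requires $\pi'$ up to a constant factor.

The radius in \eqref{e:main} stops decreasing at $\beta\propto n^2$. Some saturation is unavoidable for arbitrary $\rho$, because equal weights can only give an atom a mass that is a multiple of $1/n$. For regular targets, further cooling helps.

\begin{theorem}[Sobolev kernels]\label{t:sobolev}
Let $\pi$ be supported on $\Omega=[0,1]^d$, with a density bounded above and away from zero. Assume that the restriction of $\HH$ to $\Omega$ is $H^s(\Omega)$, with equivalent norms, for some real $s>d/2$. Set
\[
\varrho_{n,\beta}^2=\max\big\{\beta^{-1}(\beta/n)^{d/(2s)},\ n^{-2s/d}\big\}.
\]
There are $c,C>0$ such that, for all $n\ge1$, $\beta\ge n$ and $r\ge0$,
\begin{align*}
\QQ^\pi_{n,\beta}\big(\MMD(\mu_n,\pi)\ge r\big)&\le\exp\big(-\beta r^2/2+C\beta\varrho_{n,\beta}^2\big),\\
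\QQ^\pi_{n,\beta}\big(\MMD(\mu_n,\pi)<c\varrho_{n,\beta}\big)&\le2\exp\big(-\beta\varrho_{n,\beta}^2\big).
\end{align*}
\end{theorem}

This covers all Mat\'ern kernels. The rate $n^{-s/d}$ is the best possible even with arbitrary weights \citep{Nov}. The Gibbs measure attains it, with no logarithmic loss, if and only if $\beta\gtrsim n^{1+2s/d}$.

\begin{theorem}[Smooth kernels]\label{t:clt}
Let $K$ be $C^\infty$. Let the support $\Omega$ of $\pi$ be compact and convex with non-empty interior, and let $\pi'$ be bounded away from zero on $\Omega$. Assume that $\beta_n/n\to\infty$ and $\beta_n=O(n^A)$ for some $A$. Set $\Delta_n(f)=\sqrt{\beta_n}\int f\d(\mu_n-\pi)$. The following hold under $\QQ^\pi_{n,\beta_n}$.
\begin{enumerate}
\item[(i)] Uniformly over $\|f\|\le1$ and $r>0$, the event $|\Delta_n(f)|>r$ has probability at most $(2+o(1))e^{-r^2/2}$.
\item[(ii)] For every $f\in\HH$, $\Delta_n(f)$ converges in law to $\mathcal N(0,\varsigma_f^2)$, where
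\[
\varsigma_f=\min\{\|f-g\|:\ g\in\HH\text{ is constant on }\Omega\}.
\]
\item[(iii)] With $w_j=\beta_n\sigma_j/(n+\beta_n\sigma_j)$,
\[
\frac{\beta_n\MMD^2(\mu_n,\pi)-\sum_jw_j}{(2\sum_jw_j^2)^{1/2}}\longrightarrow\mathcal N(0,1)\quad\text{in law}.
\]
\end{enumerate}
If $\pi$ is uniform on $B(0,R_0)$, $K(x,x)$ is constant and $n^2=O(\beta_n)$, the same conclusions hold under the uncorrected measure $\PP^{V^\pi}_{n,\beta_n}$.
\end{theorem}

The last sentence covers the setting in which \citet[Section 4.4]{RBM} tested their conjecture: a truncated Riesz kernel, the uniform measure on a ball, $f=K(\cdot,0)$ and $\beta_n=n^2$.

For the Gaussian kernel, the elements of $\HH$ are analytic and vanish at infinity, so $\varsigma_f=\|f\|$ whatever the target. Also $\sigma_j=O(e^{-cj^{1/d}})$ \citep{Bel}, so (iii) gives an MMD of order at most $\beta_n^{-1/2}(\log n)^{d/2}$.

\section{Discussion}\label{s:discussion}

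Theorems~\ref{t:sharp} and~\ref{t:clt} describe an equipartition of energy. Each eigendirection with $\sigma_j\gg n/\beta$ contributes about $1/\beta$ to the squared MMD, while the others contribute their i.i.d.\ value $\sigma_j/n$. Theorem~\ref{t:sobolev} shows that the gain stops when the number of directions of the first kind reaches order $n$.

The main practical question is still how to sample, and we prove no mixing time. The proof of Theorem~\ref{t:main} does give a sequential rule with $\E\MMD^2\le r_n^2$. Each of its steps solves a convex problem and draws one node from an exponential tilt of $\rho$. We have not analyzed the cost of these steps, nor the effect of estimating $U^\pi$. On the theoretical side, we leave open the CLT for kernels of low smoothness, and whether $N_\rho$ can replace $D_\rho$ in \eqref{e:main} in full generality.

\section{Proofs}\label{s:proofs}

We drop the index of $\beta_n$ and write $\theta=\beta/n$ and $t=\beta/n^2$. For the reference measure $\rho$ at hand, set $X(x)=K(x,\cdot)-U^\rho$ and $S=\sum_iX(x_i)$, so that $\beta\MMD^2(\mu_n,\rho)=t\|S\|^2$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $\beta$. By the definition of $\QQ^\rho_{n,\beta}$,
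\begin{equation}\label{e:markov}
\QQ^\rho_{n,\beta}\big(\MMD(\mu_n,\rho)\ge r\big)\le e^{-\beta r^2/2}/Z^\rho_{n,\beta}.
\end{equation}
Most of the work therefore consists in estimating $Z^\rho_{n,\beta}$.

\subsection{Proof of Proposition~\ref{p:thermal}}

Let $\lambda$ be the probability measure with density proportional to $\exp(-\theta V(x)+tK(x,x)/2)$. It exists because $V$ is bounded below and $\theta\ge c_V$. Restoring the diagonal in \eqref{e:gibbs} gives $\PP^V_{n,\beta}\propto\exp(-\frac\beta2\|U^{\mu_n}\|^2)\lambda^{\otimes n}$.

The function $h\mapsto\|h\|^2/(2\theta)+\log\int e^{-h}\d\lambda$ is smooth and strongly convex on $\HH$. Its minimizer satisfies $h=\theta U^{\rho_n}$, where $\rho_n\propto e^{-h}\lambda$. Hence $\rho_n^{\otimes n}\propto\exp(-\beta\langle U^{\rho_n},U^{\mu_n}\rangle)\lambda^{\otimes n}$, and completing the square yields $\PP^V_{n,\beta}=\QQ^{\rho_n}_{n,\beta}$.

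The same computation gives, for every probability measure $\mu$,
\[
\tfrac\theta2\|U^\mu\|^2+\KL(\mu|\lambda)=\tfrac\theta2\MMD^2(\mu,\rho_n)+\KL(\mu|\rho_n)+\text{const}.
\]
So $\rho_n$ minimizes the left-hand side. Let $\gamma\propto e^{-c_VV}\d x$ and $\Psi(\mu)=\frac{c_V}2\|U^\mu\|^2+\KL(\mu|\gamma)$. The functional $\Psi$ is non-negative, weakly lower semi-continuous and finite at $\mu_V$. Since $\theta\ge2c_V$, $V$ is $\rho_n$-integrable. Comparing the left-hand side at $\rho_n$ and at $\mu_V$, we get
\[
(\theta-c_V)\big(I^V(\rho_n)-I^V(\mu_V)\big)\le\Psi(\mu_V)-\Psi(\rho_n)+\frac t2\int K(x,x)\d(\rho_n-\mu_V)(x).
\]
The right-hand side is at most $\Psi(\mu_V)+t\kappa/2$, and $t/\theta=1/n$. If $\theta\to\infty$, then $\rho_n$ is a minimizing sequence for $I^V$, so $\rho_n\to\mu_V$ weakly. By lower semi-continuity, the right-hand side is then at most $o(1)+o(t)$. We conclude with \eqref{e:coercive}. \qed

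\subsection{Proof of Theorem~\ref{t:main} and Corollary~\ref{c:rbm}}

The key estimate holds for any bounded random vector.

\begin{proposition}\label{p:logdet}
Let $\rho$ be a centered probability measure on a separable Hilbert space, with covariance $\Sigma_\rho$. Assume that its support has diameter at most $\sqrt\tau$, where $0<\tau\le1/4$. Let $Z=\int\exp(-\frac12\|y_1+\dots+y_n\|^2)\d\rho^{\otimes n}$ and $D=\log\det(I+n\Sigma_\rho)$. Then
\[
e^{-3\tau}(1-\sqrt\tau)^2\,D\ \le\ -2\log Z\ \le\ e^{\tau}(1-\sqrt\tau)^{-2}\,D .
\]
\end{proposition}

We draw the vectors one at a time, each from the tilt of $\rho$ that solves the remaining mean-field problem. Feedback tilts of this kind come from importance sampling \citep{DW}, and Step 2 below uses the self-concordance argument of \citet{Bach10}. The difficulty is that tilting changes the covariance. The following lemma lets us charge this change to the entropy of the tilt.

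For $\nu\ll\rho$, let $\Sigma_\nu$ be its covariance and $a_m(\nu)=\tr\Sigma_\nu(I+m\Sigma_\nu)^{-1}$. If $\nu,\nu'$ have densities $p,p'$, let $\Hel^2(\nu,\nu')=\int(\sqrt p-\sqrt{p'})^2\d\rho$. Recall that $\Hel^2\le\KL$.

\begin{lemma}\label{l:hel}
For $m\ge1$, we have $|\sqrt{a_m(\nu)}-\sqrt{a_m(\nu')}|\le\sqrt\tau\,\Hel(\nu,\nu')$.
\end{lemma}

\begin{proof}
Let $b'$ be the mean of $\nu'$ and let $\varepsilon>0$. Since $p\le(1+\varepsilon)p'+(1+\varepsilon^{-1})(\sqrt p-\sqrt{p'})^2$,
\[
\Sigma_\nu\preceq\int(y-b')^{\otimes2}\d\nu(y)\preceq(1+\varepsilon)\Sigma_{\nu'}+F,
\]
where $F\succeq0$ and $\tr F\le(1+\varepsilon^{-1})\tau\Hel^2(\nu,\nu')$. The function $\phi(M)=\tr M(I+M)^{-1}$ is increasing on non-negative operators, and $\phi((1+\varepsilon)M)\le(1+\varepsilon)\phi(M)$. Moreover, for $M'\succeq0$,
\[
\phi(M+M')-\phi(M)=\tr\,(I+M)^{-1}M'(I+M+M')^{-1}\le\tr M'.
\]
As $a_m(\nu)=\phi(m\Sigma_\nu)/m$, we get $a_m(\nu)\le(1+\varepsilon)a_m(\nu')+(1+\varepsilon^{-1})\tau\Hel^2(\nu,\nu')$. Optimize over $\varepsilon$, then exchange $\nu$ and $\nu'$.
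\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:logdet}]
The function $m\mapsto a_m(\rho)$ is non-increasing, its integral over $[0,n]$ is $D$, and $a_{m-1}(\rho)\le(1+\tau)a_m(\rho)$ for $m\ge1$. Therefore
\begin{equation}\label{e:sum}
e^{-\tau}D\le\sum_{m=1}^na_m(\rho)\le D.
\end{equation}

\emph{Step 1: a change of measure.} Let $\Lambda(h)=\log\int e^{-\langle h,y\rangle}\d\rho(y)\ge0$ and
\[
u_m(z)=\max_h\big\{\langle h,z\rangle-\tfrac12\|h\|^2-m\Lambda(h)\big\}.
\]
Then $u_0(z)=\|z\|^2/2$ and $u_n(0)=0$. We draw $y_n,y_{n-1},\dots,y_1$ in this order. Given $z=\sum_{i>m}y_i$, let $h$ be the maximizer in $u_m(z)$, and draw $y_m$ from
\[
\nu_m=p_m\rho,\qquad p_m(y)=e^{-\langle h,y\rangle-\Lambda(h)}.
\]
Write $\widetilde\E$ for the expectation under this scheme, and $\E_m$ for the conditional expectation given $(y_i)_{i>m}$. Set $B_m=u_{m-1}(z+y_m)-u_m(z)+\log p_m(y_m)$. The sum of these terms telescopes, so
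\begin{equation}\label{e:W}
W:=\sum_mB_m=\frac12\Big\|\sum_my_m\Big\|^2+\sum_m\log p_m(y_m),\qquad Z=\widetilde\E e^{-W}.
\end{equation}

\emph{Step 2: the cost of one draw.} Let $b$ and $\Sigma$ be the mean and covariance of $\nu_m$. Set $Y=y_m-b$ and $\Lambda_m(v)=\log\E_me^{-\langle v,Y\rangle}\ge0$. The optimality of $h$ reads $z=h-mb$, and we have $\Lambda(h+v)=\Lambda(h)-\langle v,b\rangle+\Lambda_m(v)$. Substituting $h+v$ in the definition of $u_{m-1}(z+y_m)$ gives
\begin{equation}\label{e:B}
B_m=\max_v\big\{\langle v,Y\rangle-\tfrac12\|v\|^2-(m-1)\Lambda_m(v)\big\}.
\end{equation}
In particular $0\le B_m\le\tau/2$. The maximizer solves $Y=v+(m-1)\nabla\Lambda_m(v)$. Since $\langle v,\nabla\Lambda_m(v)\rangle\ge0$, it satisfies $\|v\|\le\|Y\|\le\sqrt\tau$.

If $\|v\|\le\sqrt\tau$, then $\langle v,\cdot\rangle$ oscillates by at most $\tau$ on the support of $\rho$. Tilting $\nu_m$ by such a vector multiplies its density, and hence every variance, by a factor in $[e^{-\tau},e^\tau]$. Taylor's formula then yields
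\[
e^{-\tau}\langle v,\Sigma v\rangle\le2\Lambda_m(v)\le e^\tau\langle v,\Sigma v\rangle .
\]
Since $\Sigma\preceq\tau I$, we also have $I+e^{-\tau}(m-1)\Sigma\succeq e^{-\tau}(I+m\Sigma)$. Thus $2B_m\le e^\tau\langle Y,(I+m\Sigma)^{-1}Y\rangle$. Choosing $v=e^{-\tau}(I+m\Sigma)^{-1}Y$ in \eqref{e:B} gives the reverse bound, with $e^{-\tau}$ in place of $e^\tau$. Taking expectations,
\begin{equation}\label{e:onestep}
e^{-\tau}a_m(\nu_m)\le2\,\E_mB_m\le e^\tau a_m(\nu_m).
\end{equation}

\emph{Step 3: the upper bound.} Let $\overline W=\widetilde\E W$ and $H_m=\Hel(\nu_m,\rho)$. By \eqref{e:W},
\[
\sum_m\widetilde\E H_m^2\le\sum_m\widetilde\E\KL(\nu_m|\rho)\le\overline W.
\]
Combining \eqref{e:onestep}, Lemma~\ref{l:hel}, Minkowski's inequality and \eqref{e:sum}, we find
\[
(2\overline W)^{1/2}\le e^{\tau/2}\big(D^{1/2}+(\tau\overline W)^{1/2}\big)\le e^{\tau/2}D^{1/2}+\sqrt\tau\,(2\overline W)^{1/2}.
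\]
Hence $2\overline W\le e^\tau(1-\sqrt\tau)^{-2}D$. Jensen's inequality gives $-\log Z\le\overline W$.

\emph{Step 4: the lower bound.} Let $\varepsilon=\sqrt\tau$. Since $W\ge0$ and $W\ge\sum_m\log p_m(y_m)$,
\[
Z\le\widetilde\E\prod_me^{-(1-\varepsilon)B_m}p_m(y_m)^{-\varepsilon/2}.
\]
We have $e^{-B_m}\le1-e^{-\tau}B_m$ and $\E_mp_m(y_m)^{-1/2}=1-H_m^2/2$. By H\"older's inequality and \eqref{e:onestep}, the conditional expectation of the $m$-th factor is at most
\[
(\E_me^{-B_m})^{1-\varepsilon}(1-H_m^2/2)^\varepsilon\le\exp\big(-\tfrac12(1-\varepsilon)e^{-2\tau}a_m(\nu_m)-\tfrac\varepsilon2H_m^2\big).
\]
Lemma~\ref{l:hel} gives $a_m(\rho)\le a_m(\nu_m)/(1-\varepsilon)+\tau H_m^2/\varepsilon$, so $a_m(\nu_m)\ge(1-\varepsilon)a_m(\rho)-\varepsilon H_m^2$. The last display is thus at most $\exp(-\frac12(1-\varepsilon)^2e^{-2\tau}a_m(\rho))$, which is deterministic. Multiply these bounds and use \eqref{e:sum}.
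\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Since $K\ge0$, we have $\|X(x)-X(x')\|^2\le2\kappa$. Proposition~\ref{p:logdet} thus applies to the law of $\sqrt{\bar\beta}\,X/n$ with $\tau=1/4$. As $4e^{1/4}<6$, it gives $-2\log Z^\rho_{n,\bar\beta}\le\bar\beta r_n^2$. By Jensen's inequality, $Z^\rho_{n,\beta}\ge(Z^\rho_{n,\bar\beta})^{\beta/\bar\beta}\ge e^{-\beta r_n^2/2}$. Now use \eqref{e:markov}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:rbm}]
Let $b_n=\MMD(\rho_n,\mu_V)$, and apply Theorem~\ref{t:main} to $\rho_n$ at radius $(r-b_n)_+$. Since $(r-b_n)_+^2\ge r^2/2-b_n^2$, the probability in the statement is at most $\exp(-\beta r^2/4+\beta(b_n^2+r_n^2)/2)$. Proposition~\ref{p:thermal} gives $\beta b_n^2=o(n+\beta/n)$.

It remains to show that $nr_n^2=6D_{\rho_n}(u)/u\to0$, where $u=\bar\beta/n\to\infty$. For an orthogonal projection $\Pi$ of finite rank $J$,
\[
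\frac{D_{\rho_n}(u)}u\le\frac{J\log(1+\kappa u)}u+\int\|(I-\Pi)K(x,\cdot)\|^2\d\rho_n(x).
\]
The integrand is bounded and continuous, so the right-hand side converges to its integral against $\mu_V$. That integral tends to $0$ as $\Pi$ increases to the identity.
\end{proof}

\subsection{Proof of Theorem~\ref{t:sharp}}

Write $T=T_\pi$, $D=D_n$ and $Z=Z^\pi_{n,\beta}$. The kernel of $T$ consists of the functions that are constant on the support of $\pi$. Hence the vectors $X(x)$, for $x$ in the support, form a compact subset of $(\ker T)^\perp$. By strict positive definiteness they span an infinite-dimensional space, so $T$ has infinite rank. Consequently $\log\theta\ll D\ll\theta$.

Fix $\tau\in(0,1/4]$. Let $\Pi$ be the projection on the first $J$ eigenvectors of $T$, and let $\mathsf L=\sqrt t\,(a\Pi+I-\Pi)$ with $a\in(0,1]$. By compactness, $(I-\Pi)X\to0$ uniformly on the support as $J\to\infty$. Since $t$ is bounded, we can fix $J$ and $a$, independent of $n$, so that the support of the law of $\mathsf LX$ has diameter at most $\sqrt\tau$. Moreover,
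\[
D-J\log(1+\kappa\theta)\le\log\det(I+n\mathsf LT\mathsf L)\le D.
\]
As $\|\mathsf LS\|^2\le t\|S\|^2$, Proposition~\ref{p:logdet} gives $-2\log Z\ge(e^{-3\tau}(1-\sqrt\tau)^2-o(1))D$.

For the converse, we reserve $m=\lceil\tau D/t\rceil=o(n)$ nodes to correct the first $J$ coordinates. Let $z=\sum_{i>m}X(x_i)$, and let $Z'=\E e^{-\|\mathsf Lz\|^2/2}$ under i.i.d.\ sampling. Proposition~\ref{p:logdet} gives $-2\log Z'\le e^\tau(1-\sqrt\tau)^{-2}D\le6D$. For large $n$, the event $\|\mathsf Lz\|^2\le8D$ therefore carries at least half of $Z'$. On this event, $\|\Pi z\|^2\le8D/(a^2t)$, so the function
\[
g(x)=-\frac1m\langle T^{-1}\Pi z,X(x)\rangle
\]
satisfies $m\sup g^2=O(1)$. Since $m\to\infty$, $\nu=(1+g)\pi$ is a probability measure for large $n$. It satisfies $m\int X\d\nu=-\Pi z$ and $m\KL(\nu|\pi)\le m\int g^2\d\pi=O(1)$. Jensen's inequality under $\nu^{\otimes m}$ yields
\begin{align*}
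-2\log\int e^{-\frac t2\|z+\sum_{i\le m}X(x_i)\|^2}\d\pi^{\otimes m}
&\le t\|(I-\Pi)z\|^2+tm\kappa+O(1)\\
&\le\|\mathsf Lz\|^2+\kappa\tau D+O(1).
\end{align*}
Hence $-2\log Z\le(e^\tau(1-\sqrt\tau)^{-2}+\kappa\tau)D+O(1)$. Letting $n\to\infty$ and then $\tau\to0$ proves that $-2\log Z\sim D$.

Now fix $|\lambda|\le1/2$, and apply this result at both $\beta$ and $(1+\lambda)\beta$. With $w_j=\theta\sigma_j/(1+\theta\sigma_j)$, we obtain, under $\QQ^\pi_{n,\beta}$,
\begin{equation}\label{e:laplace}
\log\E\,e^{-\frac\lambda2(\beta\MMD^2(\mu_n,\pi)-N_n)}=\frac12\sum_j\big(\lambda w_j-\log(1+\lambda w_j)\big)+o(D).
\end{equation}
Since $x-\log(1+x)\le x^2$ for $|x|\le1/2$, this is at most $\lambda^2D/2+o(D)$. Markov's inequality with $\lambda=\pm\varepsilon/2$ bounds each tail by $\exp(-\varepsilon^2D/8+o(D))$. \qed

\subsection{Proof of Theorem~\ref{t:sobolev}}

Let $c_0\le\pi'\le1/c_0$ on $\Omega$. We identify $S$ with the measure $\sum_i\delta_{x_i}-n\pi$. Then $\|S\|$ is equivalent to $\|S\|_*$, its norm in the dual of $H^s(\Omega)$. The theorem follows from small-ball estimates for independent points.

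\begin{proposition}\label{p:small}
There are $c,C>0$ such that the following hold for all $n$.
\begin{enumerate}
\item[(a)] If $1\le M\le n$, then $\pi^{\otimes n}(\|S\|^2\le CnM^{1-2s/d})\ge e^{-CM}$.
\item[(b)] If $m\le cn$ is the $d$-th power of a positive integer, then $\pi^{\otimes n}(\|S\|^2<cnm^{1-2s/d})\le2e^{-m/16}$.
\item[(c)] Every configuration in $\Omega^n$ satisfies $\|S\|^2\ge cn^{2-2s/d}$.
\end{enumerate}
\end{proposition}

To deduce the theorem, take $M=\min\{\theta^{d/(2s)},n\}$ and write $\varrho=\varrho_{n,\beta}$. Then $\varrho^2=M^{1-2s/d}/n$ and $\beta\varrho^2\ge M$, with equality if $M<n$. By (a), $Z^\pi_{n,\beta}\ge e^{-C'\beta\varrho^2}$ for some $C'$, and \eqref{e:markov} gives the upper tail.

For the lower tail, let $m$ be the smallest $d$-th power exceeding $16(C'+1)M$. If $m\le\min(c,1)n$, then $M<n$, and the event in (b) has Gibbs probability at most $2e^{-m/16+C'M}\le2e^{-\beta\varrho^2}$. Otherwise $M\asymp n$, so $\varrho\asymp n^{-s/d}$ and (c) applies.

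\begin{proof}[Proof of (b) and (c)]
We use the classical bump construction \citep{Nov}. Cut $\Omega$ into $m$ congruent cubes $R$. Let $\psi_R$ be the rescaling to $R$ of a fixed nonzero $\psi\in C_c^\infty((0,1)^d)$ with values in $[0,1]$. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ gives $\|\sum\alpha_R\psi_R\|_{H^s}^2\le Cm^{2s/d-1}\sum\alpha_R^2$. By duality,
\begin{equation}\label{e:bumps}
\|S\|^2\ge cm^{1-2s/d}\sum_RS(\psi_R)^2 .
\end{equation}
If $2n\le m\le Cn$, at least half of the cubes are empty, and these have $|S(\psi_R)|\ge c$. This proves (c).

For (b), call a cube full if it contains at least $c_0n/(2m)$ points. Apply Chernoff's bound to each union of at least $m/2$ cubes. The probability that fewer than $m/2$ cubes are full is then at most $2^me^{-c_0n/16}$, which is at most $e^{-m/16}$ when $m/n$ is small.

Now condition on the cube containing each point. The variables $S(\psi_R)$ become independent. For a full cube, $S(\psi_R)$ is a constant plus a sum of at least $c_0n/(2m)$ bounded i.i.d.\ variables, whose variance is bounded below. By the Berry--Esseen theorem, $|S(\psi_R)|\le\delta\sqrt{n/m}$ has probability at most $C(\delta+\sqrt{m/n})$. This is at most $1/4$ for small $\delta$ and $m/n$. If at least $m/2$ cubes are full, Hoeffding's inequality shows that at least $m/4$ cubes satisfy $|S(\psi_R)|>\delta\sqrt{n/m}$, except with probability $e^{-m/16}$. We conclude with \eqref{e:bumps}.
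\end{proof}

For (a), we force polynomial moments to cancel along a tree of boxes. Local limit theorems were used to produce equal-weight rules by \citet{Pel} and \citet{KLP}. Here one is needed only in the leaves, in a fixed dimension.

Let $\mathcal P$ be the space of polynomials of degree less than $s$, and let $q+1$ be its dimension. The group $\Gamma=\{\xi\in\mathcal P^*:\xi(1)\in\mathbb Z\}\simeq\mathbb Z\times\R^q$ carries a Haar measure $|\cdot|$. For a box $R$, set
\[
\|\xi\|_R=\sup\{\xi(P):P\in\mathcal P,\ |P|\le1\text{ on }R\},\qquad\mathcal B_R(r)=\{\xi\in\Gamma:\|\xi\|_R\le r\}.
\]
Let $\mathcal U_R(r)$ be the uniform probability measure on $\mathcal B_R(r)$. Covering a ball by balls centered on a maximal $r$-separated subset gives
\begin{equation}\label{e:doubling}
|\mathcal B_R(Lr)|\le(2L+1)^{q+1}|\mathcal B_R(r)|,\qquad L\ge1.
\end{equation}

\begin{lemma}\label{l:leaf}
There are $k_0,C_1,c>0$ with the following property. Let $k\ge k_0$. Let $\Xi$ be a Poisson process on $\Omega$ minus its intensity, where the intensity has integer mass and a density in $[c_0k/2,2k/c_0]$. Then, as measures on $\Gamma$,
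\[
\PP\big(\|\Xi\|_*\le C_1\sqrt k,\ \Xi|_{\mathcal P}\in\cdot\,\big)\ge c\,\mathcal U_\Omega(\sqrt k).
\]
\end{lemma}

\begin{proof}
Write $\Xi=\Xi_1+\Xi_2+\Xi_3$ as a sum of independent centered Poisson processes, the first two with constant intensity $\lfloor c_0k/4\rfloor$. Let $\xi_i=\Xi_i|_{\mathcal P}\in\Gamma$. Point evaluations are uniformly bounded on $H^s(\Omega)$, so $\E\|\Xi_i\|_*^2\le Ck$. Fix $b$ such that $\max\{\|\Xi_3\|_*,\|\xi_3\|_\Omega\}\le b\sqrt k$ with probability at least $1/2$. Let $\mathcal B=\mathcal B_\Omega((b+2)\sqrt k)$, so that $|\mathcal B|\asymp k^{(q+1)/2}$.

We claim that, for some $c'>0$, the absolutely continuous part of the law of $\xi_1$ has density at least $c'/|\mathcal B|$ on $\mathcal B$, outside a set of measure $o(|\mathcal B|)$ as $k\to\infty$. Each value of $\xi_1(1)$ allowed by $\mathcal B$ has probability at least $c/\sqrt k$, which settles the case $q=0$.

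Given that value, the other coordinates are, up to a shift, a sum of i.i.d.\ copies of $\mathbf m(x)$. Here $\mathbf m$ is the vector of non-constant monomials in $\mathcal P$, and $x$ is uniform. The partial derivatives of $\mathbf m$ at interior points span $\R^q$, since a non-constant polynomial has a nonzero gradient. So $(x_1,\dots,x_q)\mapsto\sum_i\mathbf m(x_i)$ is a submersion somewhere, and a convolution power of the law of $\mathbf m(x)$ has a nonzero absolutely continuous part. Under this condition, the central limit theorem for square-integrable i.i.d.\ vectors holds in total variation (Prokhorov's theorem; see \citealp{BC}). Each slice of $\mathcal B$ lies within $O(\sqrt k)$ of the conditional mean, where the approximating Gaussian density is at least $ck^{-q/2}$. The claim follows.

Fix $\varepsilon>0$, and choose $b'$ so that $\|\Xi_1\|_*>b'\sqrt k$ has probability at most $\varepsilon c'/2$. Discard this event. For large $k$, the remaining density is still at least $c'/(2|\mathcal B|)$ on $\mathcal B$, outside a set of measure $2\varepsilon|\mathcal B|$. Do the same for $\Xi_2$.

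If $\xi\in\mathcal B_\Omega((b+1)\sqrt k)$ and $\xi'\in\mathcal B_\Omega(\sqrt k)$, then $\xi'$ and $\xi-\xi'$ both lie in $\mathcal B$. The convolution of the two densities at $\xi$ is therefore at least
\[
\Big(\frac{c'}{2|\mathcal B|}\Big)^2\big(|\mathcal B_\Omega(\sqrt k)|-4\varepsilon|\mathcal B|\big)\ge\frac{c}{|\mathcal B_\Omega(\sqrt k)|},
\]
by \eqref{e:doubling}, if $\varepsilon$ is a small constant. Adding any $\xi_3\in\mathcal B_\Omega(b\sqrt k)$ preserves this bound on $\mathcal B_\Omega(\sqrt k)$. The lemma holds with $C_1=b+2b'$.
\end{proof}

\begin{proof}[Proof of (a)]
We may assume that $k_0\ge8/c_0$. We may also assume that $n\ge k_0$, since $\|S\|$ is bounded otherwise. Let $J$ be the largest integer with $2^J\le\min\{M,n/k_0\}$, and let $k=n2^{-J}$. Then $2^J\asymp M$ and $k\ge k_0$.

\emph{Step 1: the tree.} Start from $\Omega$ at level $0$. Cut each box $R$ of level $j<J$ in two, cycling through the axes as $j$ increases. Place the cut as close to the middle as possible, subject to both children having integer mass under $n\pi$. If $R$ has volume at least $2^{-j-1}$, the cut is displaced by at most a fraction $2^{j+1}/(c_0n)$ of the side. These fractions sum to at most $2/(c_0k)\le1/4$. By induction, boxes of level $j$ have volume in $[2^{-j-1},2^{-j+1}]$ and sides comparable to $h_j=2^{-j/d}$.

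In particular, there is a constant $A_0\ge1$ such that $\|\xi\|_R\le\|\xi\|_{R'}\le A_0\|\xi\|_R$ whenever $R'$ is a child of $R$. Set
\[
\delta=\min\{1/(2A_0),2^{-s/d}\},\qquad\ell_j=\delta^{J-j}\sqrt k .
\]

\emph{Step 2: the probability of cancellation.} Replace the $n$ points by a Poisson process of intensity $n\pi$. Let $S_R$ be the restriction of $S$ to $R$, and $\xi_R=S_R|_{\mathcal P}\in\Gamma$. We define events $E_R$ recursively.
\begin{itemize}
\item For a leaf, $E_R$ requires that $\|\xi_R\|_R\le\ell_J$, and that the image of $S_R$ under the affine rescaling $R\to\Omega$ has dual norm at most $C_1\sqrt k$.
\item For a box of level $j<J$ with children $R',R''$, we set $E_R=E_{R'}\cap E_{R''}\cap\{\|\xi_R\|_R\le\ell_j\}$.
\end{itemize}
We show that $\PP(E_R,\ \xi_R\in\cdot\,)\ge p_j\,\mathcal U_R(\ell_j)$ at level $j$, where $p_J=c$ and $p_j=cp_{j+1}^2$. For leaves, this is Lemma~\ref{l:leaf}.

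For the induction, note that $\xi_R=\xi_{R'}+\xi_{R''}$ and that the two children are independent. Let $\xi,\xi'\in\mathcal B_R(\ell_j)$. Since $2A_0\ell_j\le\ell_{j+1}$, we have $\xi'\in\mathcal B_{R'}(\ell_{j+1})$ and $\xi-\xi'\in\mathcal B_{R''}(\ell_{j+1})$. Both of these balls lie in $\mathcal B_R(\ell_{j+1})$. So the density of $\mathcal U_{R'}(\ell_{j+1})*\mathcal U_{R''}(\ell_{j+1})$ at $\xi$ is at least
\[
\frac{|\mathcal B_R(\ell_j)|}{|\mathcal B_R(\ell_{j+1})|^2}\ge\frac c{|\mathcal B_R(\ell_j)|},
\]
by \eqref{e:doubling}. This completes the induction and gives $p_0\ge\exp(-C2^J)$.

The coordinate $\xi(1)$ takes at most $2\ell_0+1\le3\sqrt n$ values on $\mathcal B_\Omega(\ell_0)$. Among parallel sections of a symmetric convex body, the central one is the largest. Hence $\PP(E_\Omega,\ \xi_\Omega(1)=0)\ge p_0/(3\sqrt n)$. The event $\xi_\Omega(1)=0$ says that there are exactly $n$ points, and has probability at most $n^{-1/2}$. Conditioning on it gives $\pi^{\otimes n}(E_\Omega)\ge p_0/3\ge e^{-CM}$.

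\emph{Step 3: the error on $E_\Omega$.} Let $\|f\|_{H^s(\Omega)}\le1$, and let $|f|_R$ be its Sobolev--Slobodeckij seminorm of order $s$ on $R$. On each level, $\sum_R|f|_R^2\le C$. The Bramble--Hilbert lemma, which also holds for fractional $s$ \citep{DS}, states that $\inf_{P\in\mathcal P}\|g-P\|_{H^s(\Omega)}\le C|g|_\Omega$ for all $g\in H^s(\Omega)$.

By scaling, each box of level $j$ has a polynomial $P_R\in\mathcal P$ such that $f-P_R$, rescaled to $\Omega$, has $H^s$ norm at most $Ch_j^{s-d/2}|f|_R$. By Sobolev embedding, the same bound holds for $\sup_R|f-P_R|$. Writing $\hat R$ for the parent of $R$,
\[
S(f)=\xi_\Omega(P_\Omega)+\sum_{R\ne\Omega}\xi_R(P_R-P_{\hat R})+\sum_{R\text{ leaf}}S_R(f-P_R).
\]
On $E_\Omega$, the Cauchy--Schwarz inequality on each level gives
\[
|S(f)|\le C\sum_{j=0}^J\ell_j\,h_j^{s-d/2}\,2^{j/2}\le C\sqrt k\,2^{-Js/d}\sum_{j=0}^J2^j .
\]
Thus $\|S\|^2\le Cn2^{J(1-2s/d)}\le CnM^{1-2s/d}$.
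\end{proof}

\subsection{Proof of Theorem~\ref{t:clt}}

We use the classical Gaussian representation of a pair interaction \citep{Kac}. For a real function $G$, write $\varphi(G)=\int e^{iG}\d\pi$. We first bound this oscillatory integral for polynomials.

\begin{lemma}\label{l:poly}
If $P$ is a real polynomial of degree at most $L$, with $L\ge1$, then
\[
1-|\varphi(P)|\ge cL^{-2d-4}\min\{1,(\max\nolimits_\Omega P-\min\nolimits_\Omega P)^2\}.
\]
\end{lemma}

\begin{proof}
Assume that $P$ is not constant. Let $M=\max_\Omega|\nabla P|=\partial_eP(x_0)$, with $x_0\in\Omega$ and $e$ a unit vector. Then $M\ge c(\max_\Omega P-\min_\Omega P)$.

Markov's inequality on a convex body \citep{Wil} states that $\sup_\Omega|\nabla F|\le CL^2\sup_\Omega|F|$ for polynomials $F$ of degree at most $L$. Applied to $\partial_eP$, it shows that $\partial_eP\in[M/2,M]$ on $\Omega\cap B(x_0,cL^{-2})$. By convexity, this set contains a cube of side $\ell=c'L^{-2}\le1$ with an edge parallel to $e$.

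Every interval $I$ satisfies $\int_I(1-\cos y)\d y\ge c|I|\min\{1,|I|^2\}$. Change variables along each segment of the cube parallel to $e$. For every $\alpha\in\R$, this gives
\[
\int(1-\cos(P-\alpha))\d\pi\ge c\,\ell^d\min\{1,M^2\ell^2\}.
\]
It remains to take for $\alpha$ an argument of $\varphi(P)$.
\end{proof}

\begin{proposition}\label{p:local}
Let $K$ and $\pi$ be as in Theorem~\ref{t:clt}, and fix $A>0$. For $f\in\HH$, let $Z(f)=\int\exp(-\frac12\|\sqrt t\,S-f\|^2)\d\pi^{\otimes n}$. Uniformly over $f\in\HH$ and $0<\beta\le n^A$,
\[
Z(f)=e^{-D_\pi(\theta)/2}\Big(\exp\big(-\tfrac12\langle f,(I+\theta T_\pi)^{-1}f\rangle\big)+O(n^{-1/3})\Big).
\]
\end{proposition}

\begin{proof}
Let $g$ be an isonormal Gaussian process on $\HH$. The field $G_0(x)=g(X(x))$ has a smooth covariance, hence a smooth version. Set $G=\sqrt t\,G_0$ and $v=\int G^2\d\pi$. Almost surely, $\int G\d\pi=0$ and $nv=\theta\sum_j\sigma_j\gamma_j^2$, where the $\gamma_j$ are the values of $g$ at the unit eigenvectors of $T_\pi$. Gaussian integration gives
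\[
Z(f)=\E\big[\varphi(G)^ne^{-ig(f)}\big],\qquad\E\big[e^{-nv/2}e^{-ig(f)}\big]=e^{-D_\pi(\theta)/2}e^{-\langle f,(I+\theta T_\pi)^{-1}f\rangle/2}.
\]
It is thus enough to prove that
\begin{equation}\label{e:L1}
\E\big|\varphi(G)^n-e^{-nv/2}\big|\le Cn^{-1/3}e^{-D_\pi(\theta)/2}.
\end{equation}

Set $\delta=1/18$, $\eta=n^{\delta-1/2}$ and $L=\lceil n^{\delta/(4d+8)}\rceil$. Fix a cube containing $\Omega$ in its interior. By Jackson's theorem, for each integer $k$, the uniform distance on this cube from $G_0$ to the polynomials of degree at most $L$ is at most $C_kL^{-k}\|G_0\|_{C^k}$. By Fernique's theorem, $\|G_0\|_{C^k}$ has Gaussian tails. Take $k$ large in terms of $A$ and $d$. Outside an event of probability $Ce^{-cn^2}$, there is then a polynomial $P$ of degree at most $L$ with $|G-P|\le n^{-2}$ on the cube.

The same approximation and the optimality of the Karhunen--Lo\`eve expansion give $\sum_{j>(L+1)^d}\sigma_j\le CL^{-2k}$. Hence
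\begin{equation}\label{e:Dsmall}
D_\pi(\theta)\le(L+1)^d\log(1+\kappa\theta)+C\theta L^{-2k}=o(n^\delta).
\end{equation}
Outside the exceptional event, and for large $n$, there are two cases.

\emph{Case 1: $\sup_\Omega|G|>\eta$.} Since $G$ has mean zero, $P$ oscillates by at least $\eta/2$ on $\Omega$. Lemma~\ref{l:poly} gives
\[
v/2\ge1-|\varphi(G)|\ge cL^{-2d-4}\eta^2-n^{-2}\ge2n^{\delta-1}.
\]
So both $|\varphi(G)|^n$ and $e^{-nv/2}$ are at most $\exp(-n^\delta)$.

\emph{Case 2: $\sup_\Omega|G|\le\eta$.} Then $\varphi(G)=1-v/2+O(\eta^3)$, and $n\eta^3=n^{-1/3}$. So $\varphi(G)^n=e^{-nv/2}(1+O(n^{-1/3}))$.

The left-hand side of \eqref{e:L1} is therefore at most $Cn^{-1/3}\E e^{-nv/2}+C\exp(-n^\delta)$. The last term is negligible by \eqref{e:Dsmall}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:clt}]
We have $\Delta_n(f)=\sqrt t\langle S,f\rangle$. Proposition~\ref{p:local}, applied with $A+1$, gives
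\[
\E e^{\Delta_n(f)}=e^{\|f\|^2/2}\frac{Z(f)}{Z(0)}=e^{\|f\|^2/2}\Big(e^{-\langle f,(I+\theta T_\pi)^{-1}f\rangle/2}+O(n^{-1/3})\Big),
\]
uniformly in $f$. This is at most $(1+o(1))e^{\|f\|^2/2}$, and (i) follows from Chernoff's bound.

As $\theta\to\infty$, $(I+\theta T_\pi)^{-1}$ converges strongly to the projection on $\ker T_\pi$, which is the space of functions constant on $\Omega$. Hence $\E e^{y\Delta_n(f)}\to e^{y^2\varsigma_f^2/2}$ for every real $y$. This proves (ii).

Next, Proposition~\ref{p:local} with $f=0$ shows that \eqref{e:laplace} holds with $o(1)$ in place of $o(D)$, uniformly over $|\lambda|\le1/2$. As $T_\pi$ has infinite rank, $\sum_jw_j^2\to\infty$. For $\lambda=-2y(2\sum_jw_j^2)^{-1/2}$, the right-hand side of \eqref{e:laplace} tends to $y^2/2$. This proves (iii).

Finally, consider the uncorrected potential. Then $\PP^{V^\pi}_{n,\beta}\propto e^{-t\|S\|^2/2}\tilde\pi^{\otimes n}$, where $S$ is still centered at $\pi$, and $\tilde\pi\propto\exp(-\theta(|x|^2-R_0^2)_+)\d x$. Write $\tilde\pi=(1-\epsilon)\pi+\epsilon\omega$, with $\omega$ a probability measure outside $\Omega$. Since $\theta\ge cn$, we have $\epsilon=O(1/n)$. Also, $\omega$ gives mass at most $Ce^{-c\theta L^{-2}}=O(\eta)$ to the complement of $(1+L^{-2})\Omega$.

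It suffices to check \eqref{e:L1} with $\tilde\varphi(G)=\int e^{iG}\d\tilde\pi$ in place of $\varphi(G)$. In Case 1,
\[
1-|\tilde\varphi(G)|\ge(1-\epsilon)(1-|\varphi(G)|)\ge n^{\delta-1}.
\]
In Case 2, $|P|\le2\eta$ on $\Omega$. By the extremal property of Chebyshev polynomials along each diameter, $|P|\le2\eta\cosh(L\operatorname{arccosh}(1+L^{-2}))\le C\eta$ on $(1+L^{-2})\Omega$. Thus $\int e^{iG}\d\omega=1+O(\eta)$, and $\tilde\varphi(G)=\varphi(G)+O(\eta/n)=1-v/2+O(\eta^3)$. Both cases conclude as before. So Proposition~\ref{p:local} holds with $\tilde\pi^{\otimes n}$ in the definition of $Z(f)$ when $\beta\ge cn^2$, and (i)--(iii) follow.
\end{proof}

\end{document}
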